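# MMSE Estimation of Block Sparse Signals with Many Blocks: What the Estimator Locates and What the Genie Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehkaperä, Chatterjee and Skoglund found by the replica method that, for a Gaussian source with a fixed number of long blocks, a genie revealing the active blocks does not lower the *minimum mean square error* (MMSE). We ask what replaces this statement when the number of blocks is unrestricted, and give a rigorous answer for *every* distribution of the sparsity pattern. Away from transition points, the optimum estimator locates one explicit subset of the active blocks and treats the others as noise. The MMSE is the *Tse–Hanly formula* for that subset. For $K$ uniformly placed blocks of length $Q$ out of $R$, it jumps from the prior variance to the genie-aided value at an explicit threshold. When $1\ll\log(R/K)\ll Q$, the threshold is $2K\sqrt{Q\log(R/K)}$ measurements, far fewer than the number of non-zero entries. We also obtain a sharp bound on the benefit of the genie in terms of the entropy $H$ of the pattern. For small $H/(KQ)$, the largest possible saving in total squared error is about $2\sqrt{KQH}$.

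## I. Introduction

In noisy *compressive sensing* (CS), a sparse vector $x\in\mathbb R^N$ is estimated from a known matrix $A$ and the observation
$$y=Ax+n\in\mathbb R^M. \tag{1}$$
Here $x$ consists of $R$ blocks of length $Q$, of which at most $K$ are active. For Gaussian active blocks, fixed $R$ and $Q\to\infty$, the replica analysis in [1] reaches two conclusions. First, the MMSE equals that of a *genie-aided* estimator, which is given by the formula of Tse and Hanly [2]. Second, it does not depend on how probability is shared among patterns of equal size.

With $R$ fixed, the pattern carries a bounded amount of information. When $R$ grows freely, the pattern can be as costly to describe as the amplitudes, and the estimator may find only part of it. Which blocks does it find, and what is the MMSE?

The main result of this paper answers both questions for an arbitrary pattern distribution. Each subset of the active blocks receives a score, namely the information that the measurements carry about it plus the logarithm of the prior probability that all its blocks are active. The estimator performs as if a *partial genie* had revealed the subset with the highest score. As consequences, we obtain the block length at which the first conclusion of [1] fails, sources for which the second fails, and the largest possible value of the genie.

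Replica formulas for (1) have been proved for independent entries or independent sections of fixed length [4], [5]. Patterns whose probability depends on their size are treated in [6]. These works take $M$ proportional to $N$. For sublinear sparsity, sharp MMSE transitions are known for discrete amplitudes on uniform or independent supports [7], [8]; see [9] for the channel without a measurement matrix. None of these results covers arbitrary pattern distributions or Gaussian blocks of growing length.

Our threshold for uniform patterns has the form of the necessary condition of Reeves and Gastpar [10, Theorem 3 and Remark 3], which compares pattern entropy with a difference of log-determinants. For long blocks we show that such a condition is also sufficient, and that nothing can be estimated when it fails. Related square-root scalings are known for multiple measurement vectors [11] and for directly observed groups [12].

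The closest result in form is that of Lee, Pernice, Rajaraman and Zadik [13]. They find the MMSE curve for a uniformly planted copy of a weakly dense graph, and treat general planted families up to a constant factor in the threshold. From that line of work, and in particular from [14], we take the idea of sorting posterior samples by their intersection with the truth and combining a first moment bound with a change of measure. Our comparison of maximizers follows Topkis [15]. The present problem also has continuous amplitudes, which remain uncertain after their blocks are located. Sharp constants are possible because long blocks make a union bound over all $2^K$ subsets of the pattern negligible.

### A. Notation

The Gaussian density on $\mathbb R^M$ is $g_M(y\mid\mu;\Sigma)$. For a set $T$ of blocks, $x_T$ and $A_T$ are the corresponding entries and columns. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural. A family of random variables is *uniformly* $o_P(a)$ if the supremum of their absolute values, divided by $a$, tends to zero in probability. Positive constants $c,C$ do not depend on the dimensions or on the pattern distribution.

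## II. System Model

### A. Block Sparsity

Let $N=QR$. The pattern $S\subseteq\{1,\dots,R\}$ has an arbitrary distribution $\omega$ on sets with $1\le |S|\le K$. Given $S$, the vector $x_S$ is standard Gaussian and the remaining entries vanish. This is the strictly block sparse source of [1]. The entries of $A$ are independent $\mathcal N(0,1/M)$, and $n\sim\mathcal N(0,\sigma^2I)$ with fixed $\sigma^2>0$. The matrix, the noise and the source are independent. Put
$$\pi(T)=\mathsf P(S\supseteq T),\qquad \beta_T=\frac{|T|Q}{M},\qquad b=\frac{KQ}{M},\qquad w=\sigma^2+\beta_S. \tag{2}$$

**Definition 1.** Let $M\to\infty$, with $Q,K,R,\omega$ depending on $M$. We consider two limits.

- *Regime I (finite load):* $b\to\beta\in(0,\infty)$ and $Q\to\infty$.
- *Regime II (few measurements):* $|S|=K$ almost surely, $b\to\infty$ and $Q/b^2\to\infty$.

Neither regime restricts $R$, and $K$ may be bounded or unbounded. Statements apply to both regimes unless one is named.

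### B. Posterior Mean Estimation

Since $N$ may be much larger than $M$, we normalize errors by $M$:
$$\mathsf{mse}=\frac1M\mathsf E\|x-\mathsf E[x\mid y,A]\|^2,\qquad
\mathsf{mse}_{\rm g}=\frac1M\mathsf E\|x-\mathsf E[x\mid y,A,S]\|^2 . \tag{3}$$
Multiplication by $M/N$ gives the per-component errors of [1]. The zero estimator has error $\mathsf E\beta_S$. We write $p_r=\mathsf P(r\in S\mid y,A)$ for the posterior probability that block $r$ is active.

## III. Main Results

### A. Equivalent Partial Genie

Suppose that a receiver is told a set $T\subseteq S$ and treats the other active blocks as noise. It faces a Gaussian problem with load $\alpha=\beta_T$ and noise variance $w-\alpha$. For $0\le\alpha<w$, define
$$\xi(\alpha,w)=\frac{w-1+\sqrt{(w+1)^2-4\alpha}}2,\qquad
\gamma(\alpha,w)=w-\xi=\frac{\alpha}{1+\xi}. \tag{4}$$
Thus $\xi$ is the Tse–Hanly variance of the equivalent scalar noise, and $\gamma\in[0,1)$ is the reduction in error. Define also
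$$\kappa(t)=\frac12\Big[\frac1t-\log\Big(1+\frac1t\Big)\Big],$$
$$J(\alpha,w)=\int_0^\alpha\kappa(\xi(a,w))\,da=\frac12\Big[\log\frac w\xi+\gamma-\alpha\log\Big(1+\frac1\xi\Big)\Big]. \tag{5}$$
To check the last equality, note that its right side is the value at $t=\xi$ of $\alpha\kappa(t)+\frac12[1-w/t+\log(w/t)]$, and that this expression is stationary in $t$ there. The same observation gives
$$\partial_\alpha J=\kappa(\xi),\qquad \partial_wJ=\tfrac12(1/w-1/\xi). \tag{6}$$
The function $\kappa$ is positive and decreasing, while $\xi$ decreases in $\alpha$ and increases in $w$. Hence $J$ is convex in $\alpha$ with slope at least $\kappa(w)$. Both $J$ and $\gamma$ increase in $\alpha$ and decrease in $w$.

We use the following classical limits [2], [3]. Let $G$ be $M\times d$ with independent $\mathcal N(0,1/M)$ entries, let $d/M\to\alpha$, and let $v=w-\alpha>0$. Then
$$\frac1M\mathsf E\operatorname{tr}\big[GG^{\mathsf T}(GG^{\mathsf T}+vI)^{-1}\big]\to\gamma(\alpha,w),\qquad
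\frac1M\mathsf E\log\det(GG^{\mathsf T}+vI)\to\log w-2J(\alpha,w). \tag{7}$$

For $T\subseteq S$, abbreviate $J_T=J(\beta_T,w)$ and $\gamma_T=\gamma(\beta_T,w)$, with $w$ as in (2).

**Definition 2.** For $\theta>0$, let $T_\theta=T_\theta(S)$ maximize
$$F_\theta(T)=\theta MJ_T+\log\pi(T) \tag{8}$$
over $T\subseteq S$, with ties broken by any fixed rule. Put $\mathcal E_\theta=\mathsf E[\beta_S-\gamma_{T_\theta}]$.

The set of interest is $T_1$. It depends on $S$ and $\omega$, but not on the realizations of the matrix, the amplitudes or the noise. The parameter $\theta$ accounts for near ties, which occur at phase transitions.

**Theorem 1.** *For every sequence of pattern distributions and all fixed $0<\theta<1<\theta'$,*
$$\mathcal E_{\theta'}-o(1)\le\mathsf{mse}\le\mathcal E_\theta+o(1), \tag{9}$$
$$\mathsf E\sum_{r=1}^R\big(p_r-\mathbf 1\{r\in T_\theta\}\big)^2\le \mathsf E|T_{\theta'}|-\mathsf E|T_\theta|+o(K). \tag{10}$$
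*The genie-aided error is $\mathsf{mse}_{\rm g}=\mathsf E[\beta_S-\gamma_S]+o(1)$.*

*Proof:* We show that the intersection of $S$ with a posterior sample nearly maximizes $F_1$, and that the sampled amplitudes on this intersection have the Tse–Hanly overlap with $x$. Approximate supermodularity of $\log\pi$ then places the intersection between $T_\theta$ and $T_{\theta'}$, up to $o(K)$ blocks. The full proof is in Appendix A. ∎

**Remark 1.** In Regime II, $\gamma_T=|T|/K+o(1)$ and $MJ_T=(1+o(1))|T|Q/(4b^2)$. The genie-aided estimator improves on the zero estimator by $1+o(1)$, and (9) determines what fraction of this improvement remains without the genie.

In Regime I, the two sides of (9) determine the whole MMSE curve.

**Corollary 1.** *In Regime I, write $\mathcal E(s)$ for $\mathcal E_1$ at noise variance $s$. For fixed $0<s<\sigma^2<s'$,*
$$\mathcal E(s)-o(1)\le\mathsf{mse}(\sigma^2)\le\mathcal E(s')+o(1). \tag{11}$$
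*In particular, $\int_I|\mathsf{mse}(s)-\mathcal E(s)|\,ds\to0$ on every compact interval $I\subset(0,\infty)$.*

*Proof:* By compactness there is $\theta<1$ such that
$$\kappa(\xi(a,a'+s'))<\theta\,\kappa(\xi(a,a'+\sigma^2))\qquad(0\le a\le a'\le2\beta).$$
So $F_\theta$ at noise $\sigma^2$, minus $F_1$ at noise $s'$, is a strictly increasing function of $|T|$. A maximizer of the former is therefore at least as large as a maximizer of the latter. Monotonicity of $\gamma$ gives $\mathcal E_\theta(\sigma^2)\le\mathcal E(s')$, and (9) gives the upper bound. The lower bound is symmetric.

The same comparison shows that the bounded function $\mathcal E$ is non-decreasing. Integrate (11) with $s=\sigma^2-\delta$ and $s'=\sigma^2+\delta$, and let $\delta\to0$ after $M\to\infty$. ∎

### B. Performance for Uniform and Structured Patterns

**Proposition 1.** *Let $S$ be uniform over the sets of size $K$, and put*
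$$\rho=\frac{K\log(R/K)}{M\,J(b,b+\sigma^2)}. \tag{12}$$

1. *If $\limsup\rho<1$, then $\mathsf{mse}=\mathsf{mse}_{\rm g}+o(1)$ and $\mathsf E\sum_r(p_r-\mathbf 1\{r\in S\})^2=o(K)$.*
2. *If $\liminf\rho>1$, then $\mathsf{mse}=b-o(1)$ and $\mathsf E\sum_rp_r^2=o(K)$.*

*Proof:* Here $\pi(T)=\prod_{0\le i<|T|}(K-i)/(R-i)$. Since $K!\ge (K/e)^K$,
$$e^{-K}(K/R)^{|T|}\le\pi(T)\le(K/R)^{|T|}.$$
Convexity gives $J_T\le |T|J_S/K$. Hence
$$F_\theta(T)\le\frac{|T|}K MJ_S(\theta-\rho),\qquad F_\theta(\emptyset)=0,\qquad F_\theta(S)\ge MJ_S(\theta-\rho)-K.$$
Also $MJ_S\ge KQ\kappa(w)\gg K$. In the first case, a choice $\limsup\rho<\theta<1$ forces $|T_\theta|=K-o(K)$. In the second, a choice $1<\theta'<\liminf\rho$ forces $T_\theta=T_{\theta'}=\emptyset$. Apply Theorem 1. ∎

**Remark 2.** In Regime I, the critical block length is
$$Q_{\rm c}=\frac{\beta}{J(\beta,\beta+\sigma^2)}\,\log\frac RK. \tag{13}$$
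Define
$$\phi(t)=\tfrac12\big[t+(1-t)\log(1-t)\big],\qquad 0\le t\le1. \tag{14}$$
For $\beta>1$ and $\sigma^2\downarrow0$, equations (4) and (5) give
$$J(\beta,\beta+\sigma^2)/\beta\uparrow\phi(1/\beta),\qquad \gamma(\beta,\beta+\sigma^2)\uparrow1. \tag{15}$$
Note that $\phi(1)=1/2$. Suppose that $Q/\log(R/K)$ converges. Then the blocks can be located at some load $\beta>1$ and some noise level exactly when the limit exceeds $2$. Loads above one correspond to fewer measurements than non-zero entries.

**Remark 3.** In Regime II, $\rho=(1+o(1))(M_{\rm c}/M)^2$, where
$$M_{\rm c}=2K\sqrt{Q\log(R/K)}. \tag{16}$$
Every fixed positive multiple of $M_{\rm c}$ lies in Regime II when $1\ll\log(R/K)\ll Q$. So (16) is the sharp threshold throughout that range, although $M_{\rm c}/(KQ)\to0$.

An energy detector locates the blocks down to this threshold in $O(MN)$ operations.

**Proposition 2.** *In Regime II with uniform $S$, fix $\theta\in(0,1)$ with $\limsup\rho<\theta^2$, and let*
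$$\hat S=\big\{r:\ M\|A_r^{\mathsf T}y\|^2\ge Q(1+\theta/b)\|y\|^2\big\}.$$
*Then $\mathsf E|\hat S\triangle S|=o(K)$.*

*Proof:* See Appendix B. ∎

Structured patterns behave differently. The next source has jumps at any prescribed noise levels.

**Example 1.** Fix $K$, $\beta$ and $s_1>\dots>s_K>0$, and consider Regime I. Put
$$h_j(s)=J(j\beta/K,\beta+s)-J((j-1)\beta/K,\beta+s),$$
which is strictly decreasing in $s$. Take a rooted tree of depth $K$ whose nodes at depth $j-1$ have $\lceil e^{Mh_j(s_j)}\rceil$ children. The blocks are the non-root nodes, and $S$ is a uniform path from the root to a leaf.

Since $\pi(T)$ depends only on the deepest node of $T$, each maximizer of (8) is an initial segment of $S$. The segment of length $j$ has score
$$M\sum_{i\le j}[\theta h_i(\sigma^2)-h_i(s_i)]+o(M).$$
Set $s_0=\infty$ and $s_{K+1}=0$. For $s_{j+1}<\sigma^2<s_j$, Theorem 1 shows that exactly the first $j$ blocks are located, and
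$$\mathsf{mse}\to\beta-\gamma(j\beta/K,\beta+\sigma^2).$$

### C. Value of the Genie

The function $\phi$ in (14) is convex and increasing, and $\phi(t)\ge t^2/4$. Let $\Psi$ be its inverse on $[0,1/2]$, and set $\Psi(h)=1$ for $h>1/2$. Then $\Psi(h)\le2\sqrt h$, with asymptotic equality as $h\to0$.

**Proposition 3.** *Let $H$ be the entropy of $S$. For every sequence of pattern distributions,*
$$\mathsf{mse}-\mathsf{mse}_{\rm g}\le b\,\Psi\Big(\frac H{KQ}\Big)+o(1). \tag{17}$$
*In particular, the genie saves at most $2\sqrt{KQH}+o(M)$ in total squared error.*

*The bound is sharp at every entropy rate. For all $h,\varepsilon>0$, there is a sequence in Regime I with $H/(KQ)\to h$ and $\lim(\mathsf{mse}-\mathsf{mse}_{\rm g})/b\ge\Psi(h)-\varepsilon$.*

*Proof:* Fix $\theta<1$ and put $u=\gamma_S-\gamma_{T_\theta}\in[0,1]$. From $F_\theta(S)\le F_\theta(T_\theta)\le\theta MJ_{T_\theta}$ and $\pi(S)\ge\omega(S)$, we get
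$$\theta M(J_S-J_{T_\theta})\le\log(1/\omega(S)).$$
Lemma 5 in Appendix C gives
$$J_S-J_{T_\theta}\ge\beta_S\phi(u/\beta_S)\ge b\phi(u/b),$$
where the last step uses convexity and $\phi(0)=0$. Taking expectations and using convexity again yields $\phi(\theta\,\mathsf Eu/b)\le H/(KQ)$. Hence $\mathsf Eu\le b\Psi(H/(KQ))+1-\theta$. Theorem 1 and $\theta\uparrow1$ give (17).

For sharpness, take uniform patterns with $\log(R/K)/Q\to h$, so that $H/(KQ)\to h$. Choose $\beta>1/\Psi(h)$. Then $\phi(1/\beta)<h$, and by (15) the second case of Proposition 1 holds at every noise level. The normalized gap tends to $\gamma(\beta,\beta+\sigma^2)/\beta$. This approaches $\Psi(h)$ as $\sigma^2\downarrow0$ and $\beta\downarrow1/\Psi(h)$. ∎

**Remark 4.** The constant $2$ is also sharp in Regime II. For uniform patterns and $M\sim cM_{\rm c}$ with $c<1$, the genie saves $(1+o(1))M=(2c+o(1))\sqrt{KQH}$. In Regime I, on the other hand, (17) gives genie equivalence whenever $H=o(M)$. This includes fixed $R$, and so proves the formula of [1] for strictly block sparse sources.

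## IV. Conclusions

For long Gaussian blocks, the MMSE under any pattern distribution is that of a partial genie, which reveals the maximizer of (8). The formula of [1] is the case where this maximizer is the whole pattern. The general formula gives sharp thresholds for uniform patterns and a sharp entropy bound on the value of the genie.

We have not determined the MMSE inside the critical windows, and we have not treated approximately sparse sources. Efficient estimation down to (13) at finite load is also left open.

## Appendix A: Proof of Theorem 1

Put $\Lambda=M/b=KQ/b^2$. In both regimes,
$$K=o(\Lambda),\qquad \Lambda\le CM,\qquad \kappa(w)\ge c/b^2,\qquad 0\le\partial_\alpha\gamma\le C/b\quad(0\le\alpha\le\beta_S). \tag{18}$$
The last bound follows from $\partial_\alpha\gamma=[(w-1)^2+4(w-\alpha)]^{-1/2}$. Counting the subsets of $S$ gives, for every set $D$,
$$\sum_{T\supseteq D}\pi(T)\le2^K\pi(D). \tag{19}$$

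For a set $T$ of blocks and $v\ge\sigma^2$, define
$$\Sigma_{T,v}=A_TA_T^{\mathsf T}+vI,\qquad q_{T,v}=g_M(y\mid0;\Sigma_{T,v}),\qquad \hat x_{T,v}=A_T^{\mathsf T}\Sigma_{T,v}^{-1}y.$$
Write $q_0=q_{\emptyset,w}$, and $v_T=w-\beta_T$ for $T\subseteq S$.

We use three standard inequalities. For a standard Gaussian vector $z$ and a fixed matrix $B$, the Hanson–Wright inequality [16] states that
$$\mathsf P(|z^{\mathsf T}Bz-\operatorname{tr}B|>t)\le2\exp\big(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big). \tag{20}$$
Let $s_1,\dots,s_M$ be the square roots of the eigenvalues of $A_TA_T^{\mathsf T}$. If $f$ is $L$-Lipschitz, then $\sum_if(s_i)$ is an $L$-Lipschitz function of $\sqrt M A_T$, by the Hoffman–Wielandt inequality for singular values. Gaussian concentration gives
$$\mathsf P\Big(\Big|\sum_if(s_i)-\mathsf E\sum_if(s_i)\Big|>t\Big)\le2e^{-t^2/(2L^2)}. \tag{21}$$
Finally, by [17, Theorem II.13],
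$$\mathsf P\big(\max_i|s_i-\sqrt{\beta_T}|>1+t\big)\le2e^{-Mt^2/2}. \tag{22}$$

**Lemma 1.** *Let $\eta\to0$ be deterministic. Uniformly over $T\subseteq S$ and over $v\ge\sigma^2$ with $|v-v_T|\le\eta$,*
$$\|x_T\|^2=M\beta_T+o_P(M),\qquad \|y\|^2=Mw(1+o_P(1)), \tag{23}$$
$$\log(q_{T,v}/q_0)=MJ_T+o_P(\Lambda),\qquad x_T^{\mathsf T}\hat x_{T,v}=M\gamma_T+o_P(M). \tag{24}$$

*Proof:* Condition on $S$. At any fixed relative accuracy, each concentration bound below fails with probability at most $Ce^{-c\Lambda}$, with constants independent of $S$ and $T$. Since $2^K=e^{o(\Lambda)}$, these bounds hold simultaneously for all $T\subseteq S$.

The first part of (23) follows from (20) with $\|B\|_F^2\le Mb$. The second follows because $y$, given $x$, is $\mathcal N(0,(\sigma^2+\|x\|^2/M)I)$.

Fix $T$ and put $V=\sigma^2+\|x_{S\setminus T}\|^2/M$. By (23), $V=v_T+o_P(1)$ uniformly. Given $A_T$ and $x_{S\setminus T}$, we have $y=A_Tx_T+\sqrt Vz$ with $(x_T,z)$ standard Gaussian. Hence $\zeta=\Sigma_{T,V}^{-1/2}y$ is conditionally standard Gaussian.

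Moreover, $x_T^{\mathsf T}\hat x_{T,V}$ is a quadratic form in $(x_T,z)$. Its matrix is a coordinate projection times the orthogonal projection onto the row space of $[A_T\ \ \sqrt VI]$. It has norm at most one and rank at most $M$. By (20),
$$x_T^{\mathsf T}\hat x_{T,V}=\operatorname{tr}(A_TA_T^{\mathsf T}\Sigma_{T,V}^{-1})+o_P(M). \tag{25}$$

*Regime I.* The functions $\log(s^2+v_T)$ and $s^2/(s^2+v_T)$ are $1/\sigma$-Lipschitz in $s$. The pairs $(\beta_T,v_T)$ lie in a compact subset of $[0,\infty)\times(0,\infty)$, on which (7) is uniform by a subsequence argument. Thus (21) gives
$$\log\det\Sigma_{T,v_T}=M(\log w-2J_T)+o_P(M),\qquad \operatorname{tr}(A_TA_T^{\mathsf T}\Sigma_{T,v_T}^{-1})=M\gamma_T+o_P(M).$$
On $v\ge\sigma^2$, the $v$-derivatives of the log-determinant, the trace, $\log q_{T,v}$ and $x_T^{\mathsf T}\hat x_{T,v}$ are all bounded in absolute value by $C(M+\|x\|^2+\|y\|^2)$. We may therefore interchange $v_T$, $V$ and $v$ at a cost of $o_P(M)$. Now (24) follows from (23), (25), the estimate $\|\zeta\|^2=M+o_P(M)$, and
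$$2\log(q_{T,V}/q_0)=M\log w-\log\det\Sigma_{T,V}-\|\zeta\|^2+\|y\|^2/w .$$

*Regime II.* Since $w-1<\xi\le w$ and $w/b\to1$,
$$\gamma_T=\beta_T/w+o(1),\qquad MJ_T=M\beta_T/(4w^2)+o(\Lambda).$$
Put $W_T=A_TA_T^{\mathsf T}-\beta_TI$. By (22), with probability tending to one, $\|W_T\|\le8\sqrt b$ for all $T\subseteq S$. On this event,
$$\|\Sigma_{T,v}/w-I\|=O(b^{-1/2})\qquad\text{whenever }|v-v_T|\le1. \tag{26}$$
In particular, the trace in (25) is $M\beta_T/w+o_P(M)$.

A direct calculation gives $\mathsf E\|W_T\|_F^2=(M+1)\beta_T$. The function $f(s)=\min\{(s^2-\beta_T)^2,64b\}$ is $Cb$-Lipschitz, and $\sum_if(s_i)=\|W_T\|_F^2$ on the event above. Integrating (22) shows that the truncation changes the mean by $o(Mb)$. Hence (21) gives
$$\|W_T\|_F^2=M\beta_T+o_P(Mb). \tag{27}$$

Put $\tilde w=\beta_T+V=w+o_P(1)$ and $B=W_T/\tilde w$. Then $\Sigma_{T,V}=\tilde w(I+B)$, and
$$\log\frac{q_{T,V}}{q_{\emptyset,\tilde w}}=\frac12\big[\operatorname{tr}B-\log\det(I+B)\big]+\frac12\big[\zeta^{\mathsf T}B\zeta-\operatorname{tr}B\big].$$
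Since $\|B\|=O(b^{-1/2})$, the first term is $(\frac14+o(1))\|B\|_F^2$, which is $MJ_T+o_P(\Lambda)$ by (27). Since $\|B\|_F^2\le C\Lambda$, the second term is $o_P(\Lambda)$ by (20).

Finally, for $|v-v_T|\le1$, (23) and (26) give
$$\partial_v\log q_{T,v}=\tfrac12\big(y^{\mathsf T}\Sigma_{T,v}^{-2}y-\operatorname{tr}\Sigma_{T,v}^{-1}\big)=o_P(\Lambda),$$
$$|\partial_v\,x_T^{\mathsf T}\hat x_{T,v}|\le\|x\|\,\|A_T\|\,\|\Sigma_{T,v}^{-1}\|^2\,\|y\|=O_P(M/\sqrt b).$$
These bounds include $T=\emptyset$. They allow us to replace $V$ by $v$ and $\tilde w$ by $w$, which proves (24). ∎

The genie-aided error equals $\mathsf E[\beta_S-M^{-1}\operatorname{tr}(A_SA_S^{\mathsf T}\Sigma_{S,\sigma^2}^{-1})]$. The normalized trace lies in $[0,1]$ and was just shown to be $\gamma_S+o_P(1)$. This proves the last statement of Theorem 1.

Next we bound the density $p(y\mid A)$ from below. Write $F^*=\max_{T\subseteq S}F_1(T)$.

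**Lemma 2.** $\log(p(y\mid A)/q_0)\ge F^*-o_P(\Lambda)$.

*Proof:* Let
$$Z=\sum_{T\subseteq\{1,\dots,R\}}\ \sum_{j=0}^K\pi(T)\,q_{T,\sigma^2+jQ/M}.$$
For fixed $A$, each $q_{T,v}$ in this sum is a probability density in $y$. By (19), $\mathsf E[Z/p(y\mid A)]\le(K+1)2^K=e^{o(\Lambda)}$. Markov's inequality gives $\log p(y\mid A)\ge\log Z-o_P(\Lambda)$. The sum $Z$ contains the term $\pi(T_1)q_{T_1,v_{T_1}}$, to which (24) applies. ∎

Let $(S',x')$ be a sample from the posterior, independent of $(S,x)$ given $(y,A)$. Then $(S',x',A,y)$ has the same distribution as $(S,x,A,y)$. Put $U=S\cap S'$.

**Lemma 3.** $F_1(U)=F^*-o_P(\Lambda)$ *and* $x^{\mathsf T}x'=M\gamma_U+o_P(M)$.

*Proof:* Put $V'=\sigma^2+\|x'_{S'\setminus S}\|^2/M$. Applying (23) to $(S',x')$ gives $V'=\sigma^2+\beta_{S'}-\beta_U+o_P(1)$. In Regime I, both $\beta_S$ and $\beta_{S'}$ equal $\|y\|^2/M-\sigma^2+o_P(1)$. In Regime II they coincide. So there is a deterministic $\eta\to0$ with $\mathsf P(|V'-v_U|>\eta)\to0$.

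Fix $\delta>0$. Let $\mathcal B$ be the event that $|V'-v_U|\le\eta$ and at least one of the following holds:
$$F_1(U)<F^*-\delta\Lambda,\qquad |x^{\mathsf T}x'-M\gamma_U|>\delta M. \tag{28}$$
It suffices to show that $\mathsf P(\mathcal B)\to0$.

Let $\mathcal F$ be generated by $(S,x,A_S,n)$. Let $\mathsf E'$ integrate $(S',x')$ over the *prior*, with all other variables fixed. By Bayes' rule,
$$\mathsf P(\mathcal B\mid\mathcal F,A)=\frac{Z_{\mathcal B}}{p(y\mid A)},\qquad Z_{\mathcal B}=\mathsf E'\big[\mathbf 1_{\mathcal B}\,g_M(y\mid Ax';\sigma^2I)\big].$$
Given $\mathcal F$, the columns of $A$ outside $S$ keep their Gaussian distribution. Neither $y$ nor $\mathbf 1_{\mathcal B}$ involves them. Averaging over these columns gives
$$\mathsf E[Z_{\mathcal B}\mid\mathcal F]=\mathsf E'\big[\mathbf 1_{\mathcal B}\,g_M(y\mid A_Ux'_U;V'I)\big]=\mathsf E'\big[q_{U,V'}\,\mathsf P^*(\mathcal B)\big]. \tag{29}$$
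The second equality is Gaussian conditioning. Here $\mathsf P^*$ keeps $S'$ and $x'_{S'\setminus S}$ fixed, and draws $x'_U$ from the Gaussian distribution with mean $\hat x_{U,V'}$ and covariance $I-A_U^{\mathsf T}\Sigma_{U,V'}^{-1}A_U\preceq I$.

By Lemma 1, there is an $\mathcal F$-measurable event of probability tending to one on which $\|x\|^2\le2Mb$ and the errors in (24) have deterministic bounds $o(\Lambda)$ and $o(M)$. Work on this event. Only terms with $|V'-v_U|\le\eta$ contribute to (29). For these, $x^{\mathsf T}x'=x_U^{\mathsf T}x'_U$ is Gaussian under $\mathsf P^*$, with mean $M\gamma_U+o(M)$ and variance at most $2Mb$. So for large $M$ the second alternative in (28) has $\mathsf P^*$-probability at most $2e^{-\delta^2\Lambda/16}$.

For each $T\subseteq S$, the prior probability that $S\cap S'=T$ is at most $\pi(T)$. Splitting (29) according to $U$ and using (24), we obtain
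$$\mathsf E[Z_{\mathcal B}\mid\mathcal F]\le2^Kq_0\,e^{F^*+o(\Lambda)}\big(e^{-\delta\Lambda}+2e^{-\delta^2\Lambda/16}\big).$$
By Markov's inequality, $Z_{\mathcal B}\le e^{\sqrt\Lambda}\,\mathsf E[Z_{\mathcal B}\mid\mathcal F]$ with probability tending to one. Lemma 2 now shows that $\mathsf P(\mathcal B\mid\mathcal F,A)\to0$ in probability. Hence $\mathsf P(\mathcal B)\to0$. ∎

**Lemma 4.** *Fix $0<\theta_1<\theta_2$. For $i=1,2$, let the random set $D_i\subseteq S$ maximize $F_{\theta_i}$ up to $o_P(\Lambda)$. Then $|D_1\setminus D_2|=o_P(K)$.*

*Proof:* A pair $T,T'$ lies in $S$ with probability $\pi(T\cup T')$. Grouping pairs by their intersection and using (19),
$$\mathsf E\sum_{T,T'\subseteq S}\frac{\pi(T)\pi(T')}{\pi(T\cup T')\pi(T\cap T')}\le\sum_{D:\,\pi(D)>0}\frac1{\pi(D)}\Big(\sum_{T\supseteq D}\pi(T)\Big)^2\le8^K .$$
By Markov's inequality, uniformly over $T,T'\subseteq S$,
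$$\log\pi(T\cup T')+\log\pi(T\cap T')\ge\log\pi(T)+\log\pi(T')-o_P(\Lambda). \tag{30}$$
Add the two inequalities
$$F_{\theta_2}(D_1\cup D_2)\le F_{\theta_2}(D_2)+o_P(\Lambda),\qquad F_{\theta_1}(D_1\cap D_2)\le F_{\theta_1}(D_1)+o_P(\Lambda).$$
With (30), this gives
$$\theta_2M(J_{D_1\cup D_2}-J_{D_2})-\theta_1M(J_{D_1}-J_{D_1\cap D_2})\le o_P(\Lambda).$$
By convexity of $J$, the first difference is at least the second. The second is at least $\kappa(w)|D_1\setminus D_2|Q/M$. Therefore $(\theta_2-\theta_1)\kappa(w)Q|D_1\setminus D_2|=o_P(\Lambda)$, and (18) gives the claim. ∎

We now finish the proof of Theorem 1. By Lemmas 3 and 4,
$$|T_\theta\setminus U|=o_P(K),\qquad |U\setminus T_{\theta'}|=o_P(K). \tag{31}$$
Both quantities are at most $K$, so their expectations are $o(K)$. The left side of (10) equals
$$\mathsf E|U|-2\,\mathsf E|T_\theta\cap U|+\mathsf E|T_\theta|,$$
and (10) follows.

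For (9), note that $\mathsf{mse}=\mathsf E\beta_S-\mathsf E[x^{\mathsf T}x']/M$. We first check uniform integrability. Given $(S,S',A,y)$, the vectors $x,x'$ are independent Gaussians. Their covariances are at most $I$ and have rank at most $Mb$. Call their means $\mu,\mu'$. We have $\|\mu\|^2\le y^{\mathsf T}\Sigma_{S,\sigma^2}^{-1}y$, which is a $\chi^2_M$ variable, and $\mu'$ is distributed as $\mu$. Since $b=o(M)$,
$$\mathsf E(x^{\mathsf T}x')^2\le\mathsf E\big[\|\mu\|^2\|\mu'\|^2+\|\mu\|^2+\|\mu'\|^2\big]+Mb=O(M^2).$$
Thus Lemma 3 gives $\mathsf{mse}=\mathsf E[\beta_S-\gamma_U]+o(1)$. By (18) and (31),
$$\mathsf E\gamma_{T_\theta}-o(1)\le\mathsf E\gamma_U\le\mathsf E\gamma_{T_{\theta'}}+o(1),$$
which proves (9). ∎

## Appendix B: Proof of Proposition 2

Condition on $S$ and put $u=A^{\mathsf T}y/\|y\|$. For $r\notin S$, the variable $M\|u_r\|^2$ is $\chi^2_Q$. By the Chernoff bound,
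$$\mathsf P(r\in\hat S)\le\exp\big(-(1+o(1))\theta^2Q/(4b^2)\big).$$
Since $\log(R/K)=(1+o(1))\rho Q/(4b^2)$ and $Q/b^2\to\infty$, the expected number of false alarms is $o(K)$.

For the active blocks, write
$$\|u_S\|^2=b+\frac{y^{\mathsf T}W_Sy}{\|y\|^2},\qquad y^{\mathsf T}W_Sy=\zeta^{\mathsf T}(wW_S+W_S^2)\zeta,$$
where $\zeta$ is standard Gaussian and independent of $A_S$. The variable $\operatorname{tr}W_S$ is centered with variance $2b$. By (26) and (27), the quadratic form has conditional mean $Mb(1+o_P(1))$ and conditional standard deviation $O_P(b^{3/2}M^{1/2})=o_P(Mb)$. With (23), this gives $\|u_S\|^2=b+1+o_P(1)$.

The distribution of $u_S$ is rotation invariant in $\mathbb R^{KQ}$, because $(A_S,x_S)\mapsto(A_SO,O^{\mathsf T}x_S)$ preserves the model and $y$ for orthogonal $O$. Hence, for each $r\in S$,
$$\|u_r\|^2=\|u_S\|^2\big(1+O_P(Q^{-1/2})\big)/K.$$
Since $Q^{-1/2}=o(1/b)$, we obtain $M\|u_r\|^2/Q=1+(1+o_P(1))/b$. So the miss probability, which is the same for all active blocks, tends to zero. ∎

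## Appendix C: An Inequality Between Information and Error

**Lemma 5.** *Let $\beta>0$, $0\le\alpha\le\beta$, $w=\beta+\sigma^2$ and $u=\gamma(\beta,w)-\gamma(\alpha,w)$. Then*
$$J(\beta,w)-J(\alpha,w)\ge\beta\,\phi(u/\beta).$$

*Proof:* We vary the fraction $m\in(0,1]$ of measurements that are used, in the spirit of [4]. Put $z_\alpha(m)=m\,\xi(\alpha/m,w/m)$. By (4), $z_\alpha$ solves $z=w-\alpha m/(m+z)$. Thus $z_0=w$, and for $\alpha>0$,
$$m=\frac{z(w-z)}{z-(w-\alpha)},\qquad w-\alpha<z<w. \tag{32}$$
The right side decreases in $z$. So $z_\alpha$ is non-increasing in $m$, and it tends to $w$ as $m\to0$.

By (5) and (6),
$$\frac d{dm}\big[mJ(\alpha/m,w/m)\big]=\frac12\log\frac w{z_\alpha(m)}.$$
Also $0\le mJ(\alpha/m,w/m)\le\alpha\kappa(\sigma^2/m)\to0$ as $m\to0$. Therefore
$$2[J(\beta,w)-J(\alpha,w)]=\int_0^1\log\frac{z_\alpha(m)}{z_\beta(m)}\,dm,$$
and the integrand is non-negative.

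Put $d=\beta-\gamma(\alpha,w)\le\beta$, so that $z_\alpha(m)\ge z_\alpha(1)=\sigma^2+d$. Substitute $t=z_\beta(m)-\sigma^2$, which runs from $\beta$ down to $d-u$. By (32),
$$|dm/dt|=1+\sigma^2\beta/t^2\ge(t+\sigma^2)/t.$$
Keep only the range $t\le d$. Since $z\log(1+a/z)$ is non-decreasing in $z$ for $a\ge0$,
$$2[J(\beta,w)-J(\alpha,w)]\ge\int_{d-u}^d\frac{t+\sigma^2}t\log\Big(1+\frac{d-t}{t+\sigma^2}\Big)dt\ge\int_{d-u}^d\log\frac dt\,dt=2d\,\phi(u/d).$$
Finally, $d\,\phi(u/d)\ge\beta\,\phi(u/\beta)$, because $\phi$ is convex and $\phi(0)=0$. ∎
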